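# Unnormalized Linear Self-Attention: The Optimal Projected Dimension at Constant Accuracy is $\exp(\Theta(\sqrt{\log n}))$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Linformer replaces the $n$ keys and values of an attention head by $k$ linear combinations of each. Its analysis asserts that logarithmic $k$ preserves the unnormalized output $\exp(a)V$, for every row $a$ of logits, up to error $\epsilon\|\exp(a)\|\|V\|$. We determine how small $k$ can actually be. Fix $\epsilon\in(0,1)$, use the Frobenius norm on $V$, and require all $n$ rows to be accurate at once. With unrestricted logits and head dimension, the optimal worst-case $k$ is $\exp(\Theta(\sqrt{\log n}))$. The lower bound allows the projections to depend on the whole input. The upper bound uses sparse random projections that depend only on the norms of the values, whereas keeping a subset of the keys can require $\Omega(\sqrt n)$ of them. In head dimension $d$, with a logit bound between $8d$ and $\mathrm{poly}(d)$, the best $k$ valid for all $n$ is $\exp(d^{1/2+o(1)})$. These results concern the numerator of attention, or equivalently softmax attention with exact denominators.

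## 1 Introduction

Self-attention (Vaswani et al., 2017) compares each of $n$ queries with each of $n$ keys, and many methods reduce this cost by shortening the list of keys and values. The Linformer (Wang et al., 2020) does so in a particularly general way: it multiplies the keys and values by matrices $E,F\in\mathbb R^{k\times n}$. Token selection and pooling are special cases.

Wang et al. justify this design with the Johnson–Lindenstrauss lemma. At constant accuracy, their Theorem 2 claims that $k=O(\min\{d\log d,\log n\})$ suffices, with no restriction on the size of the logits. Its proof works with the exponential in place of the softmax, so its central claim concerns the numerator of attention. We study the question behind that claim: *how many linear combinations of keys and values are needed to preserve the numerator for every query?*

Later work on cache compression proves guarantees in the same error measure (Kochetkova et al., 2025; Chen et al., 2026). Those bounds grow exponentially with the product of the query and key norms, and they give no compression once that product reaches $\log n$. Methods that keep a subset of the keys also meet a polynomial barrier, since they can need $\Omega(\sqrt n)$ keys for the numerator alone (Proposition 1).

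We show that the answer, for each fixed accuracy, is
$$k=\exp\big(\Theta(\sqrt{\log n})\big).$$
This is larger than every power of $\log n$, so no choice of $E$ and $F$ recovers the claimed bound. It is also smaller than every power of $n$, so mixing keys is superpolynomially more efficient than selecting them in the worst case. Our optimal projections look at neither the queries nor the keys. When the values have equal norms, they are entirely independent of the input. Table 1 collects the bounds.

**Table 1.** Worst-case projected dimension for the numerator of attention, at fixed accuracy.

| Method | Restriction | Projected dimension |
|---|---|---|
| Claim of Wang et al. (2020) | none | $O(\min\{d\log d,\log n\})$ |
| Coresets (Kochetkova et al., 2025) | norm product at most $\rho$ | $\tilde O(\sqrt d\,e^{2\rho})$ |
| Any selection of keys (Proposition 1) | none | $\Omega(\sqrt n)$ |
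| Best linear projections (Corollary 1) | none | $\exp(\Theta(\sqrt{\log n}))$ |
| Best linear projections, over all $n$ (Corollary 1) | logit bound between $8d$ and $\mathrm{poly}(d)$ | $\exp(d^{1/2+o(1)})$ |

## 2 Background and Related Work

### 2.1 Linear Self-Attention and Its Error

Let $Q,K,V\in\mathbb R^{n\times d}$ hold the queries, keys and values, with the weight matrices and the factor $1/\sqrt d$ absorbed. The logits are $A=QK^T$. Exponentials act entrywise, $\|\cdot\|$ is the Euclidean norm, and $\log$ is the natural logarithm.

A pair $E,F\in\mathbb R^{k\times n}$ is **$\epsilon$-accurate** for a row vector $a\in\mathbb R^n$ if
$$\|\exp(aE^T)FV-\exp(a)V\|\le\epsilon\,\|\exp(a)\|\,\|V\|_F. \tag{1}$$
This is the inequality asserted in Appendix B of Wang et al. (2020). They leave the matrix norm unspecified, and their column-by-column argument corresponds to the Frobenius norm. Our lower bounds use a $V$ of rank one, so they also hold for the spectral norm. Dividing (1) by $\sum_je^{a_j}$ gives error $\epsilon\|\mathrm{softmax}(a)\|\|V\|_F$ for attention with its exact denominator.

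Let $k(n,\epsilon)$ be the least $k$ such that, for all $d$ and all $Q,K,V\in\mathbb R^{n\times d}$, some pair is $\epsilon$-accurate for every row of $A$. Wang et al. obtain such simultaneous accuracy from a claimed failure probability that is exponentially small in $k$, followed by a union bound. Throughout, $\epsilon\in(0,1)$ is fixed, and implicit constants may depend on it.

### 2.2 Related Work

**Attention coresets.** Let $\rho$ bound the product of the query and key norms. Kochetkova et al. (2025) keep $\tilde O(\sqrt d\,e^{2\rho}/\epsilon)$ tokens. For bounded values and additive error, Liberty et al. (2026) obtain the nearly optimal size $O(\sqrt d\,e^{\rho+o(\rho)}/\epsilon)$, which Cohen (2026) sharpens. Chen et al. (2026) give nearly tight streaming bounds in several regimes. These are the closest earlier results. They also handle the denominator, which our construction does not. Our bound in terms of $n$ has no dependence on $\rho$.

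**Sampling and robust estimation.** Sampling $O(\epsilon^{-2})$ tokens in proportion to their squared value norms gives (1) for one row with constant probability (Drineas et al., 2006). A geometric median of $O(\log n)$ such estimates is accurate for all rows (Minsker, 2015), but it does not have the form $\exp(aE^T)FV$. Our construction borrows the idea of trimming large samples (see Lugosi and Mendelson, 2021) and shows how to carry it out within that form.

**Lower bounds for attention.** The lower bounds of Liberty et al. and Chen et al. count the bits in a summary. Haverbeck et al. (2026) study mean squared error under a query distribution, and Usami et al. (2026) count the synthetic keys needed to fuse several heads. Our obstruction is of a different kind. By the previous paragraph, $O(\log n)$ tokens already carry enough information, so the proof has to use the structure of exponential sums.

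**Sparse polynomials and exponential sums.** Removing large monomials by a restriction is a standard step in sparsity lower bounds (see Chattopadhyay et al., 2025). The low rank of Hankel matrices of exponential sums goes back to Prony and Kronecker. We use both ideas. Our upper bound also uses Fourier sampling, as in Rahimi and Recht (2007), and analytic continuation in a strip by conformal mapping (see Trefethen, 2020).

## 3 The Projected Dimension is Not Polylogarithmic

We first show that large projections are necessary even when all values are identical.

**Theorem 1** *(lower bound).* Fix $\epsilon\in(0,1)$. There is $c>0$ such that the following holds for all sufficiently large $d$ and all $n\ge16^d$.

(a) There are $Q,K,V\in\mathbb R^{n\times d}$ for which every pair that is $\epsilon$-accurate for all rows of $A$ has $k\ge\exp(c\sqrt d)$.

(b) There are $Q,K,V\in\mathbb R^{n\times d}$, with all logits in $[-8d,0]$, for which every such pair has $k\ge\exp(c\sqrt{d/\log d})$.

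In both cases $K$ has entries in $\{0,1\}$ and every row of $V$ is $(1,0,\dots,0)$.

*Proof outline.* The keys follow a sparse product distribution on the Boolean cube. As a function of the query, the compressed output is a sum of $k$ exponentials. After scaling, it must be bounded away from zero on queries of small support. On queries of large support it must be exponentially small, because the tolerance in (1) is exponentially small there.

For (a), we use queries at many scales. At one of them, each coordinate either has almost no effect on a given exponential or removes it. The output then behaves like a polynomial with $k$ monomials on the cube. A decision tree shows that such a polynomial cannot shrink by more than a factor $k^2$ between small and large supports. For (b), a rank argument repeatedly averages pairs of queries and loses a factor $k$ in each round. Appendix A gives the full proof.

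## 4 Model

We now construct projections that match Theorem 1(a). Say that $\mathcal A\subseteq\mathbb R^n$ has **entropy $\ell$**, where $\ell\ge1$, if for every $\rho\in(0,1]$ it contains a $\rho$-net in the maximum norm with at most $(e/\rho)^\ell$ points. We need two examples.

- Any $n\ge3$ rows have entropy $\log n$.
- For $K\in\mathbb R^{n\times d}$, the set of all rows $qK^T$ with entries in $[-B,B]$ has entropy $d\log(3+2B)$. It is a ball in a normed space of dimension at most $d$, so it has a $\rho$-net of size at most $(1+2B/\rho)^d$.

**Theorem 2** *(trimmed linear self-attention).* Fix $\epsilon\in(0,1)$. For every $\ell\ge1$ and every $V$ with $n$ rows, there is a distribution on pairs $E,F\in\mathbb R^{k\times n}$, with $k\le\exp(O(\sqrt\ell))$, that has the following properties.

1. For every $\mathcal A$ of entropy $\ell$, with probability at least $1-e^{-\sqrt\ell}$, the pair is $\epsilon$-accurate for all $a\in\mathcal A$.
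2. The distribution depends only on $\epsilon$, $\ell$ and the row norms of $V$.
3. Each row of $E$ is a probability vector with $O(\sqrt\ell)$ nonzero entries. Each row of $F$ has at most one nonzero entry, which may be negative.

*Proof outline.* Take $\ell=\log n$. A sampled key can have weight about $\sqrt n$ times its root mean square for one of the $n$ queries. An average of $r$ sampled keys has an excess of only $n^{O(1/r)}$, but averaging introduces bias.

To control the bias, we start from an estimator that discards a sample unless at least $r$ other samples are comparably large. Inclusion–exclusion and Fourier inversion express this estimator through averages of more than $r$ keys, with complex weights, at cost $e^{O(r)}$. Analytic continuation replaces each complex average by $e^{O(r)}$ real ones. The total is $e^{O(r)}n^{O(1/r)}$, and we take $r\approx\sqrt{\log n}$. Appendix B gives the full proof.

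## 5 Consequences

### 5.1 Optimal Projected Dimension

**Corollary 1.** For fixed $\epsilon\in(0,1)$,
$$k(n,\epsilon)=\exp(\Theta(\sqrt{\log n})).$$
Moreover, let $d$ be large and $B\ge8d$. The least $k$ that suffices for all $n$ and all inputs of dimension $d$ with logits in $[-B,B]$ satisfies
$$\exp\big(\Omega(\sqrt{d/\log d})\big)\le k\le\exp\big(O(\sqrt{d\log B})\big).$$

*Proof.* The lower bounds are Theorem 1(a) with $d=\lfloor\log_{16}n\rfloor$, and Theorem 1(b). The upper bounds follow from Theorem 2 and the two examples before it. ∎

### 5.2 Gaussian Kernel Sums

Let $\kappa(u,x)=e^{-\|u-x\|^2/2}$.

**Corollary 2.** Fix $\epsilon\in(0,1)$, and consider $n$ data points $x_j$ and $n$ query points $u$ in unrestricted dimension. The worst-case number of centers $z_l$, with real weights $w_l$, needed to achieve
$$\Big|\sum_{l\le k}w_l\kappa(u,z_l)-\frac1n\sum_j\kappa(u,x_j)\Big|\le\epsilon\Big(\frac1n\sum_j\kappa(u,x_j)^2\Big)^{1/2}$$
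at all the query points is $\exp(\Theta(\sqrt{\log n}))$.

*Proof.* Apply Theorem 2 to an all-ones column $V$ and the rows with entries $a_j=-\|u-x_j\|^2/2$. For a probability vector $\theta$, the difference $\sum_j\theta_j\|u-x_j\|^2-\|u-\sum_j\theta_jx_j\|^2$ does not depend on $u$. Each projected key therefore gives a multiple of a single kernel.

Conversely, put $u=\frac12\mathbf 1-q$. Then $\kappa(u,z)=e^{-\|u\|^2/2}C_ze^{-q\cdot z}$, where $C_z$ depends only on $z$ and equals $1$ for $z\in\{0,1\}^d$. On the instance of Theorem 1(a), the displayed inequality becomes (2) below. Appendix A proves the lower bound for arbitrary exponential sums satisfying (2). ∎

### 5.3 Selection and Normalization

Two short examples show that Theorem 2 needs both the mixing of keys and the exact denominator.

**Proposition 1.** Let $n\ge4$.

(a) There is an input with $d=2$ for which the following holds. If every row of $E$ is a standard basis vector and (1) holds for all rows of $A$, then $k\ge(1-\epsilon)\sqrt n/10$.

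(b) Let $\epsilon<1/2$, and replace $\exp$ by $\mathrm{softmax}$ throughout (1). There is an input with $d=3$ on which every pair fails for at least $(n+1)/2-k$ rows.

*Proof.* Only the first column of $V$ will be nonzero.

(a) Take distinct unit vectors $u_1,\dots,u_{n-1}$ as keys, repeat one of them, and set all values to $1$. The queries are $0$ and the vectors $Lu_i$, where $L$ is so large that $e^{L(u_i\cdot u_j-1)}\le1/(2n)$ for $i\ne j$. The compressed output is $\sum_jw_je^{q\cdot u_j}$, with at most $k$ nonzero weights.

Let $i$ maximize $|w_i|$. Dividing (1) at the query $Lu_i$ by $e^L$ gives $|w_i|/2\le3+2\sqrt n$, so $|w_i|\le10\sqrt n$. The zero query gives $\sum_jw_j\ge(1-\epsilon)n$.

(b) The queries are $(1,t,t^2)$ for $t\in[n]$. One key is zero and has value $1$. Every other key has value $0$ and logit $L(\frac12-(t-j)^2)$ for some even $j\le n$, and each such $j$ is used. As $L\to\infty$, the true output tends to $1$ for odd $t$ and to $0$ for even $t$. For large $L$, an accurate output must therefore lie above $1/2$ for odd $t$ and below $1/2$ for even $t$.

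The compressed output minus $1/2$ has the sign of a sum $\sum_{l\le k}w_le^{\beta_lt+\gamma_lt^2}$. If $b$ rows fail, this sum has at least $n-1-2b$ strict sign changes. They persist when we perturb the $\gamma_l$ slightly to make them distinct and multiply by $e^{-Ct^2}$ for large $C$. A nonzero linear combination of $k$ Gaussian densities with distinct variances has at most $2(k-1)$ real zeros (Kalai et al., 2010). Hence $n-1-2b\le2(k-1)$. ∎

## 6 Conclusion

At fixed accuracy, linear projections preserve all $n$ attention numerators with projected dimension $\exp(O(\sqrt{\log n}))$, and some inputs require $\exp(\Omega(\sqrt{\log n}))$. In the worst case, knowing the queries and keys improves at most the constant in the exponent.

We have not determined the dependence on $\epsilon$, or the dependence on $d$ when both $n$ and the logits are unrestricted. The sharp lower bound uses very large logits. With logits of size $O(\log n)$, our lower bound loses a factor $\sqrt{\log\log n}$ in the exponent.

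## Broader Impact

These are worst-case results, and they do not conflict with the reported accuracy of trained Linformers. Our construction relies on heavy cancellation and does not compute softmax denominators, so we do not propose it as a practical layer. Its use is to show which guarantees can be expected from projections along the sequence.

## A Proof of Theorem 1

### A.1 The keys

Let $p\in(0,1)$ be chosen later, and let $\pi$ be the product Bernoulli($p$) distribution on $\{0,1\}^d$. Include $\lfloor n\pi(x)\rfloor$ copies of each nonzero $x$ among the keys $x_1,\dots,x_n$, and let the remaining keys be zero. Every row of $Q$ will be $-q$ for a vector $q$ whose entries are either $0$ or at least $1$. We specify at most $16^d$ such vectors and repeat them to obtain $n$ rows.

Put $M(q)=\frac1n\sum_je^{-q\cdot x_j}$. Rounding moves mass at most $2^d/n$ to the zero key, so
$$0\le M(q)-\prod_{i=1}^d(1-p+pe^{-q_i})\le 2^d/n\le8^{-d}.$$
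Let $z_l$ be the rows of $EK$, let $w_l=(FV)_{l1}/n$, and set $G(q)=\sum_{l\le k}w_le^{-q\cdot z_l}$. Then (1) reads
$$|G(q)-M(q)|\le\epsilon\sqrt{M(2q)}. \tag{2}$$
From now on, $w_l\in\mathbb R$ and $z_l\in\mathbb R^d$ may be arbitrary.

Let $Z$ be the support of $q$. We have $M(q)\ge1-p|Z|$ and $M(q)\le\sqrt{M(2q)}\le1$. Since $1-e^{-2}\ge1/2$, we also have
$$M(2q)\le(1-p/2)^{|Z|}+8^{-d}\le2e^{-p|Z|/2}.$$
Thus (2) implies
$$G(q)\in I_Z:=\big\{y\in\mathbb R:\ y\ge1-\epsilon-p|Z|,\ \ |y|\le3e^{-p|Z|/4}\big\}. \tag{3}$$

### A.2 Two lemmas

**Lemma 1.** For any $S_1,\dots,S_k\subseteq[d]$ there is a set $T\subseteq[d]$, with $|T|\le1+4\log k$, such that every function $g(Z)=\sum_lw_l\mathbf 1[S_l\cap Z=\emptyset]$ satisfies
$$|g(T)|\le k^2\max\big\{|g(Z)|:\ |Z|\ge\lfloor d/2\rfloor-\log_2k\big\}.$$

*Proof.* Draw $\lfloor4\log k\rfloor+1$ independent uniform coordinates. They miss a given set of size greater than $d/4$ with probability less than $1/k$. Hence some $T$ of the stated size meets every $S_l$ that is this large. Let $\mathcal L=\{l:S_l\cap T=\emptyset\}$, so that $g(T)=\sum_{l\in\mathcal L}w_l$.

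We partition $\mathcal L$ by a decision tree of depth $\lfloor d/2\rfloor$. At an internal node, more than $d/2$ coordinates are unused on the current path, and each remaining $S_l$ has at most $d/4$ elements. Some unused coordinate $i$ therefore lies in at most half of the remaining sets. Branch on whether $i\in S_l$, and discard empty branches.

There are at most $k$ leaves. For a given leaf, let $P$ and $R$ be the coordinates answered yes and no. Each yes at least halves the family, so $|P|\le\log_2k$ and $|R|\ge\lfloor d/2\rfloor-\log_2k$. By inclusion–exclusion,
$$\sum_{l\text{ in the leaf}}w_l=\sum_{P'\subseteq P}(-1)^{|P'|}g(T\cup R\cup P').$$
The right side has at most $k$ terms. Summing over the leaves proves the lemma. ∎

The next lemma separates slowly varying exponentials from rapidly varying ones. It assumes no bound on their coefficients.

**Lemma 2.** Fix $k$, a set $\mathcal S\subseteq[k]$ and a compact interval $I$. Let $h\downarrow0$ along a sequence, and let $f(x)=\sum_{l\le k}w_le^{-y_lx}$, where the real numbers $w_l,y_l$ depend on $h$. Suppose that

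- $y_l\to0$ for $l\in\mathcal S$;
- $h|y_l|\to\infty$ for $l\notin\mathcal S$;
- $f([h,1])\subseteq I$.

Then $\mathrm{dist}(\sum_{l\in\mathcal S}w_l,\,I)\to0$.

*Proof.* Let $\varphi(x)=\sum_{l\in\mathcal S}w_le^{-y_lx}$. For $l\notin\mathcal S$, the operator
$$(\mathcal R_lu)(x)=\frac{u(x+h\,\mathrm{sgn}\,y_l)-e^{-h|y_l|}u(x)}{1-e^{-h|y_l|}}$$
annihilates $e^{-y_lx}$. These operators commute, so their product $\mathcal R$ satisfies $\mathcal Rf=\mathcal R\varphi$. Expanding the product gives a shift $h'$ with $|h'|\le kh$ such that, for every function $u$,
$$|\mathcal Ru(x)-u(x+h')|\le o(1)\sup_{|x'-x|\le kh}|u(x')|. \tag{4}$$
Taking $u=f$, we find that
$$\mathrm{dist}(\mathcal R\varphi(x),I)\to0\quad\text{uniformly on }[(k+1)h,\,1-kh]. \tag{5}$$

Write $\|\varphi\|_*=\sup_{[-1,2]}(|\varphi|+|\varphi'|)$. For small $h$ we have
$$\|\varphi\|_*\le C\sup_{[1/3,2/3]}|\varphi|, \tag{6}$$
with $C$ depending only on $k$. To see this, list the distinct exponents $y_l$ with $l\in\mathcal S$. The successive divided differences of $y\mapsto e^{-yx}$ at these exponents form a basis of a space containing $\varphi$. The difference of order $j$ converges to $(-x)^j/j!$ in $C^1[-1,2]$. These limits are linearly independent on $[1/3,2/3]$, which gives (6).

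Taking $u=\varphi$ in (4) shows that $|\mathcal R\varphi-\varphi|\le o(1)\|\varphi\|_*$ on $[0,1]$. With (5) and (6), this gives $\|\varphi\|_*\le O(1)+o(1)\|\varphi\|_*$, so $\|\varphi\|_*=O(1)$. Therefore
$$\varphi(0)=\varphi((k+1)h)+o(1)=\mathcal R\varphi((k+1)h)+o(1),$$
and (5) finishes the proof. ∎

### A.3 Part (a)

Set $p=d^{-1/2}$, $c=(1-\epsilon)/40$ and $k=\lfloor e^{c\sqrt d}\rfloor$. For an integer $\Lambda\ge2$, use the queries
$$q=\Lambda^j\big(t^i\,\mathbf 1[i\in Z]\big)_{i\in[d]},$$
where $Z\subseteq[d]$ and the integers $t,j$ satisfy $1\le t\le kd2^d$ and $0\le j<(kd+1)(k+1)$. For large $d$ there are at most $16^d$ of them.

Suppose that for every $\Lambda$, some sum $G$ of $k$ exponentials satisfies (3) on all these queries. Sums with fewer terms are covered by allowing zero weights. We keep $d$ and $k$ fixed, let $\Lambda\to\infty$, and pass to subsequences finitely many times.

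**Choosing the scale.** We may assume that each of the $kd$ quantities $-\log|z_{li}|/\log\Lambda$ converges in $[-\infty,\infty]$, with the value $+\infty$ when $z_{li}=0$. The range of $j$ splits into $kd+1$ blocks of $k+1$ consecutive integers. For one block, the real interval $[j_0,j_0+k]$ contains none of the limits.

Call a quantity $y$ *slow* if $|y|\Lambda^{j_0+k}\to0$, and *fast* if $|y|\Lambda^{j_0}\to\infty$. Every $z_{li}$ is slow or fast. Let $S_l=\{i:z_{li}\text{ is fast}\}$.

**Choosing the direction.** For each $l$ and $Z$, we may assume one of two alternatives. Either the restriction of $z_l$ to $Z$ is always zero, or it is always nonzero and its direction converges to a unit vector $u$. In the second case, $\sum_{i\in Z}u_it^i$ has at most $d-1$ positive roots. There are at most $k2^d$ such polynomials, so some permitted $t$ is a root of none of them.

Fix this $t$, and put $y_{l,Z}=\sum_{i\in Z}t^iz_{li}$. For large $\Lambda$, the number $|y_{l,Z}|$ is within constant factors of the norm of the restriction of $z_l$ to $Z$. Hence $y_{l,Z}$ is slow if $S_l\cap Z=\emptyset$, and fast otherwise.

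**Passing to the cube.** Fix $Z$ and let $f(x)=\sum_lw_le^{-y_{l,Z}x}$. By (3), $f(\Lambda^j)\in I_Z$ for $j_0\le j\le j_0+k$. By Rolle's theorem and induction, a sum of $k$ real exponentials either vanishes identically or has at most $k-1$ real zeros. Applying this to $f'$, we see that $f$ is monotone on one of the $k$ intervals $[\Lambda^j,\Lambda^{j+1}]$. It therefore maps that whole interval into $I_Z$.

Fix this $j$ along a subsequence and rescale the interval to $[1/\Lambda,1]$. Lemma 2 applies with $h=1/\Lambda$. Doing this for each $Z$ in turn, we obtain
$$\mathrm{dist}(g(Z),I_Z)\to0\quad\text{for all }Z\subseteq[d],\qquad\text{where } g(Z)=\sum_lw_l\mathbf 1[S_l\cap Z=\emptyset].$$

**The contradiction.** Take $T$ from Lemma 1. For large $d$ we have $p|T|\le d^{-1/2}+4c\le(1-\epsilon)/2$ and $\lfloor d/2\rfloor-\log_2k\ge d/4$. Letting $\Lambda\to\infty$ in Lemma 1 gives
$$\frac{1-\epsilon}2\le3k^2e^{-\sqrt d/16}\le3e^{-\sqrt d/80}.$$
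This is false for large $d$. So for some $\Lambda$, more than $\lfloor e^{c\sqrt d}\rfloor$ terms are needed. ∎

### A.4 Part (b)

Let $s=\lceil\sqrt{d/\log d}\rceil$, $N=\lfloor2^{s/2}\rfloor$ and $p=(1-\epsilon)/(2s)$. Let $m$ be the power of two in $[4d/s,8d/s)$.

There are sets $B_1,\dots,B_N\subseteq[d]$, each of size at most $s$, such that any $m$ of them cover more than $d/2$ coordinates. Indeed, form each set from $s$ independent uniform draws. The probability that some $m$ of them lie in a common set of size at most $d/2$ is at most $2^dN^m2^{-ms}\le2^{-d}$.

For each $S\subseteq[N]$ whose size is a power of two not exceeding $m$, use the query
$$q_S=\frac m{|S|}\sum_{b\in S}\mathbf 1_{B_b}.$$
There are at most $N^m\le16^d$ queries. Their entries are nonnegative integers with sum at most $ms<8d$, so all logits lie in $[-8d,0]$. Put $\gamma=(1-\epsilon)/2$. By (3),
$$G(q_S)\ge\gamma\ \text{ if }|S|=1,\qquad|G(q_S)|\le3e^{-pd/8}\ \text{ if }|S|=m. \tag{7}$$

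If $k>N/m$, then $\log k=\Omega(s)$ and we are done. Assume that $k\le N/m$. We claim that for each $0\le j\le\log_2m$, there are at least $(N+k)2^{-j}-k$ pairwise disjoint sets $S$ of size $2^j$ with $|G(q_S)|\ge\gamma k^{-j}$.

The singletons prove the claim for $j=0$. Given any $k+1$ of the sets at level $j$, consider the matrix with entries
$$G\Big(\frac{q_S+q_{S'}}2\Big)=\sum_{l\le k}w_l\,e^{-q_S\cdot z_l/2}\,e^{-q_{S'}\cdot z_l/2}.$$
It has rank at most $k$, so it is not strictly diagonally dominant. Some off-diagonal entry therefore has absolute value at least $\gamma k^{-j-1}$. That entry is $G(q_{S\cup S'})$. Move $S\cup S'$ to the next level, remove $S$ and $S'$, and repeat until at most $k$ sets remain. From $N_j$ sets this produces at least $(N_j-k)/2$ sets, which proves the claim.

The last level is nonempty, since $(N+k)/m-k>0$. By (7),
$$\gamma k^{-\log_2m}\le3e^{-pd/8}.$$
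Here $pd=\Omega(\sqrt{d\log d})$ and $\log_2m=O(\log d)$. Hence $\log k=\Omega(\sqrt{d/\log d})$. ∎

## B Proof of Theorem 2

We write $\mathrm i$ for the imaginary unit. The following lemma converts complex weights into real ones. It bounds the number of terms, and we will need no bound on their coefficients.

**Lemma 3.** Let $W\ge1$ and $\eta\in(0,1)$. There are $L\le e^{O(W)}\log(2/\eta)$ numbers $\lambda_j\in(-1,1)$ and coefficients $b_j\in\mathbb C$ such that
$$\Big|e^{\mathrm iWx}-\sum_{j\le L}b_je^{\lambda_jx}\Big|\le\eta e^{|x|}\qquad\text{for all }x\in\mathbb R.$$

*Proof.* The map $\psi(z)=\frac4\pi\arctan z$ sends the open unit disc into the strip $|\mathrm{Re}\,\lambda|<1$, and it sends real points to real points. Put $\gamma=1-\tanh(\pi W/4)\ge e^{-\pi W/2}$ and $z_*=\mathrm i(1-\gamma)$, so that $\psi(z_*)=\mathrm iW$.

Choose distinct nodes $t_1,\dots,t_L\in[-\gamma/4,\gamma/4]$ and set $\lambda_j=\psi(t_j)$. Let $b_j$ be the value at $z_*$ of the $j$th Lagrange basis polynomial. The function $f(z)=e^{x\psi(z)}$ is analytic and bounded by $e^{|x|}$ in the disc. By the residue theorem,
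$$f(z_*)-\sum_jb_jf(t_j)=\frac1{2\pi\mathrm i}\oint_{|z|=1-\gamma/4}\frac{f(z)}{z-z_*}\prod_j\frac{z_*-t_j}{z-t_j}\,dz.$$
Each factor in the product has modulus at most $(1-3\gamma/4)/(1-\gamma/2)\le1-\gamma/4$, and $|z-z_*|\ge3\gamma/4$. The error is thus at most $(2/\gamma)e^{-\gamma L/4}e^{|x|}$. Take $L=\lceil(4/\gamma)\log(2/(\gamma\eta))\rceil$. ∎

**Setup.** The case $V=0$ is trivial, so scale $V$ to have $\|V\|_F=1$, and denote its rows by $v_j$. Set
$$r=\lceil\sqrt\ell\rceil+1,\qquad m=\lceil32r/\epsilon^2\rceil.$$
Draw $J_0,\dots,J_m$ independently with $\Pr(J_l=j)=\|v_j\|^2$. For $a\in\mathbb R^n$, define
$$Y_l(a)=a_{J_l}-\log\|v_{J_l}\|-\log\|\exp(a)\|,\qquad\xi=v_{J_0}/\|v_{J_0}\|.$$
We omit the argument $a$ when it is fixed. Direct calculation gives $\mathbb Ee^{2Y_l}\le1$ and
$$\mu(a):=\mathbb E[e^{Y_0}\xi]=\exp(a)V/\|\exp(a)\|.$$
Our goal is to approximate $\mu$ within $\epsilon$ on $\mathcal A$. By Jensen's inequality and independence,
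$$\mathbb E\exp\Big(\sum_l\alpha_lY_l\Big)\le1\qquad\text{whenever all }\alpha_l\in[0,2]. \tag{8}$$

**Step 1: trimming.** Let $g_1,\dots,g_m$ be independent standard Gaussians, and put
$$X=\#\{1\le l\le m:\ Y_l+rg_l\ge Y_0\}.$$
Condition on the Gaussians, and let $b$ count the indices with $g_l\ge0$. If $X<r$, then fewer than $r$ of these indices have $Y_l\ge Y_0$.

In any list of $b+1$ numbers, at most $r$ entries have fewer than $r$ other entries at least as large. Otherwise the smallest of $r+1$ such entries would give a contradiction. By exchangeability, and since $b$ is Binomial$(m,1/2)$,
$$\Pr(X<r)\le\mathbb E\frac r{b+1}\le\frac{2r}{m+1}\le\frac{\epsilon^2}{16}.$$
By Cauchy–Schwarz, $\tilde\mu(a):=\mathbb E[e^{Y_0}\xi\,\mathbf 1[X\ge r]]$ satisfies $\|\tilde\mu(a)-\mu(a)\|\le\epsilon/4$.

**Step 2: expansion into averages of keys.** The inclusion–exclusion formula for the occurrence of at least $r$ events is
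$$\mathbf 1[X\ge r]=\sum_{s=r}^m(-1)^{s-r}\binom{s-1}{r-1}\binom Xs.$$
Let $\Phi$ be the standard Gaussian distribution function. By symmetry,
$$\tilde\mu(a)=\sum_{s=r}^m\beta_s\,\mathbb E\Big[e^{Y_0}\xi\prod_{l=1}^s\Phi\Big(\frac{Y_l-Y_0}r\Big)\Big], \tag{9}$$
where $\beta_s=(-1)^{s-r}\binom{s-1}{r-1}\binom ms$ and $\sum_s|\beta_s|\le3^m$.

Fix $s$ and put $\alpha=1/(s+1)$. Integration by parts gives
$$\int_{\mathbb R}\Phi(x/r)e^{-(\alpha+\mathrm i\omega)x}\,dx=\frac{e^{r^2(\alpha+\mathrm i\omega)^2/2}}{\alpha+\mathrm i\omega}.$$
Since $r\alpha\le1$, the right side has modulus at most $\sqrt e\,(s+1)e^{-r^2\omega^2/2}$. Fourier inversion therefore yields a function $\chi_s$, with $|\chi_s|\le(m+1)/r$, such that
$$\Phi(x/r)=\mathbb E_{\omega\sim N(0,r^{-2})}\big[\chi_s(\omega)e^{(\alpha+\mathrm i\omega)x}\big]. \tag{10}$$

Independently of the $J_l$, draw $s$ with probability proportional to $|\beta_s|$. Then draw independent $\omega_1,\dots,\omega_s\sim N(0,r^{-2})$, and set $\omega_0=-\sum_{l=1}^s\omega_l$. Define
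$$\bar Y=\frac1{s+1}\sum_{l=0}^sY_l,\qquad D=\sum_{l=0}^s\omega_lY_l,\qquad\zeta=\mathrm{sgn}(\beta_s)\Big(\sum_{s'}|\beta_{s'}|\Big)\prod_{l=1}^s\chi_s(\omega_l).$$
Substituting (10) into (9) gives
$$\tilde\mu(a)=\mathbb E\big[\zeta e^{\bar Y+\mathrm iD}\xi\big],\qquad|\zeta|\le\Gamma:=\big(3(m+1)/r\big)^m=e^{O(r)}.$$

Given $s$, each $\omega_l$ with $0\le l\le s$ is Gaussian with variance at most $m/r^2\le33/(\epsilon^2r)$. Hence
$$\Pr\big(\max_l|\omega_l|>\tau\big)\le2(m+1)e^{-\tau^2\epsilon^2r/66}.$$
Choose $\tau\ge1$, depending only on $\epsilon$, so that this is at most $\epsilon/(4\Gamma)$. On this exceptional event, reset $\zeta$ and all the $\omega_l$ to zero. By (8), $\mathbb E[e^{\bar Y}\mid s,\omega]\le1$, so the expectation changes by at most $\epsilon/4$. Since $\tilde\mu(a)$ is real, the random vector
$$U(a)=\mathrm{Re}\big(\zeta e^{\bar Y(a)+\mathrm iD(a)}\big)\,\xi$$
satisfies
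$$\|\mathbb EU(a)-\mu(a)\|\le\epsilon/2\qquad\text{for every }a. \tag{11}$$

**Step 3: a bound for all rows at once.** Put $W=(m+1)\tau=O(r)$ and $\Delta=D/W$. For $\lambda\in[-1,1]$,
$$\bar Y+\lambda\Delta=\sum_{l=0}^s\theta_l(\lambda)Y_l,\qquad\theta_l(\lambda)=\frac1{s+1}+\frac{\lambda\omega_l}W. \tag{12}$$
The weights $\theta_l(\lambda)$ lie in $[0,2/r]$ and sum to one. By (8), $\mathbb Ee^{r(\bar Y\pm\Delta)}\le1$ for each $a$.

Let $H=\sup_{a\in\mathcal A}e^{\bar Y(a)+|\Delta(a)|}$. If $\|a-a'\|_\infty\le\rho$, then $|Y_l(a)-Y_l(a')|\le2\rho$ for every $l$. Using a $1$-net of $\mathcal A$, together with $r\ge2$ and $\ell\le r^2$, we get
$$(\mathbb EH^2)^{1/2}\le(\mathbb EH^r)^{1/r}\le e^2(2e^\ell)^{1/r}\le e^{r+3}.$$
Set $R=\Gamma e^{r+3}=e^{O(r)}$, so that $\mathbb E(\Gamma H)^2\le R^2$. For $a,a'\in\mathcal A$ with $\|a-a'\|_\infty\le\rho$,
$$\|U(a)\|\le\Gamma H,\qquad\|U(a)-U(a')\|\le4\rho W\,\Gamma H. \tag{13}$$
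The second bound uses $\sum_l|\omega_l|\le W$ and $|e^z-e^{z'}|\le\max(|e^z|,|e^{z'}|)\,|z-z'|$.

**Step 4: sampling.** Put $\delta=\epsilon e^{-r}/8$ and $\rho=\delta/(8WR)$. Let $\mathcal N\subseteq\mathcal A$ be a $\rho$-net with at most $(e/\rho)^\ell$ points, and set $\nu=2+\ell\log(e/\rho)=O(r^3)$. Then $|\mathcal N|^{1/\nu}\le e$.

Take independent copies $U_1,\dots,U_t$ of $U$. For independent random signs $\sigma_j$ and fixed Euclidean vectors $u_j$, Khintchine's inequality states that
$$\Big(\mathbb E\Big\|\sum_j\sigma_ju_j\Big\|^\nu\Big)^{1/\nu}\le\sqrt\nu\,\Big(\sum_j\|u_j\|^2\Big)^{1/2}.$$
Symmetrization, this inequality and the first bound in (13) give
$$\mathbb E\max_{a\in\mathcal N}\Big\|\frac1t\sum_jU_j(a)-\mathbb EU(a)\Big\|\le\frac2t\,\mathbb E\max_{a\in\mathcal N}\Big\|\sum_j\sigma_jU_j(a)\Big\|\le2eR\sqrt{\nu/t}.$$
Choose $t=e^{O(r)}$ to make this at most $\delta$. By the second bound in (13), passing from $\mathcal N$ to $\mathcal A$ adds at most $8\rho WR=\delta$ to the expectation.

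**Step 5: real weights.** Apply Lemma 3 with $\eta=\delta/R$, which gives $L=e^{O(r)}$. Define
$$U'(a)=\sum_{j\le L}\mathrm{Re}(\zeta b_j)\,e^{\bar Y(a)+\lambda_j\Delta(a)}\,\xi.$$
Since $D=W\Delta$, the lemma gives $\|U'(a)-U(a)\|\le\eta\Gamma H$ for all $a\in\mathcal A$. Make this replacement in each of the $t$ copies, and call their average $\hat\mu(a)$. Then
$$\mathbb E\sup_{a\in\mathcal A}\|\hat\mu(a)-\mathbb EU(a)\|\le3\delta\le\tfrac\epsilon2e^{-r}.$$
By Markov's inequality and (11), with probability at least $1-e^{-r}$,
$$\|\hat\mu(a)-\mu(a)\|\le\epsilon\qquad\text{for all }a\in\mathcal A. \tag{14}$$

**Step 6: the matrices.** Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis row vectors. For each of the $t$ copies and each $j\le L$, give $E$ and $F$ the respective rows
$$\sum_{l=0}^s\theta_l(\lambda_j)\,\mathbf e_{J_l}\qquad\text{and}\qquad\frac{\mathrm{Re}(\zeta b_j)}{t\,\|v_{J_0}\|}\prod_{l=0}^s\|v_{J_l}\|^{-\theta_l(\lambda_j)}\;\mathbf e_{J_0}.$$
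Because the weights in (12) sum to one,
$$\exp(aE^T)FV=\|\exp(a)\|\,\hat\mu(a).$$
Thus (14) is exactly (1). The number of rows is $k=tL=e^{O(r)}=\exp(O(\sqrt\ell))$. Each row of $E$ is a probability vector with at most $m+1=O(\sqrt\ell)$ nonzero entries, and each row of $F$ has at most one. The distribution of the pair uses only $\epsilon$, $\ell$ and the norms $\|v_j\|$. ∎
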